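# An Equilibrium Model of Non-Reverting Arbitrage Races in Automated Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Arbitrageurs who lose the race for a stale quote may still have their swaps executed, and this overrun flow has been proposed as a source of income for liquidity providers (LPs). We solve the race. Each arbitrageur sends at most one order, chooses its size and priority bid, and cannot have it reverted.

We make three contributions. First, for any number of arbitrageurs and any smooth pool with increasing marginal prices, we construct the unique symmetric equilibrium. Second, we prove that overrun cannot pay for liquidity. If the marginal arbitrage profit is convex in volume, as it is for exact-input swaps on a constant-product pool, then in every Nash equilibrium LPs lose in expectation at least half of the arbitrage value net of gas. The constant one half is sharp. Third, we repeat the race block after block under free entry. With linear price impact, the stationary mispricing has a power tail of exponent exactly 4, although the external price is Brownian. With zero gas, a positive fee and increasingly fast Poisson blocks, the LP loss is asymptotically $0.5446\ldots$ times the single-arbitrageur loss. This constant has a closed form and is the same for linear and constant-product pools.

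## 1 Introduction

An automated market maker (AMM) changes its quote only when someone trades with it. When the price on a centralized exchange (CEX) moves, arbitrageurs trade against the stale quote and LPs bear the loss. The standard calculation of this loss lets one arbitrageur move the pool exactly to the edge of its fee band.

Zang, Wang and Zhang (2026) point to something this calculation leaves out. Most swaps in their data are unprofitable ex post, and volatility predicts the volume of such swaps. They explain this by a race. Several arbitrageurs chase one price gap, and the losers trade against a pool that has already moved. They argue that this *overrun* flow helps to sustain liquidity provision. Their race is in reduced form: the chance of winning is the reciprocal of a subjective number of entrants, and the priority bid is folded into a fixed cost.

This leaves the central question open. How much do the losers pay back when they understand the race they are in? An arbitrageur who bids less expects to execute later and sends a smaller order. Bids, sizes and entry must therefore be solved for together. The answer must also be dynamic, because an overshoot in one block can be an arbitrage opportunity in the next.

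We first solve a single race (§4). Let $V$ be the gross profit of a lone arbitrageur, and let $g<V$ be the gas cost of an order. There is a unique symmetric equilibrium for every number of arbitrageurs (Theorem 1). When the marginal profit is convex, the expected LP loss is at least
$$(V-g)/2$$
in every Nash equilibrium, symmetric or not (Theorem 2). Free entry attains this bound in a pool with linear price impact, and approaches it in a constant-product pool as the gap shrinks. In the linear pool with free entry and no gas, total volume is the lone arbitrageur's volume times a random variable $D$ with the Dickman distribution.

We then repeat the free-entry race over time (§5). In the linear pool a block multiplies a large mispricing by approximately $1-D$, and
$$\mathbb E(1-D)^2=\tfrac12,\qquad \mathbb E(1-D)^4=1 .$$
The first identity is the LPs' half. The second gives the mispricing a tail of order $x^{-4}$, whatever the fee, gas cost or depth (Theorem 5).

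The long-run saving to LPs is smaller than the one-block saving. In the linear pool with Poisson blocks and zero gas, overrun saves nothing when the fee is zero, and strictly less than half when it is positive (Theorem 6). With a positive fee and zero gas, fast Poisson blocks multiply the standard loss by
$$\alpha=\frac{3\sqrt\pi}{8}\,\frac{\Gamma(2-c/2)}{\Gamma(5/2-c/2)}=0.5446\ldots,\qquad c=e^{-\gamma_E}=0.56145\ldots,\tag{1}$$
where $\gamma_E$ is Euler's constant. This limit also holds for the exact constant-product pool (Theorem 7).

Throughout, arbitrageurs are risk neutral, observe the same gap, and send at most one non-reverting order per block. Overrun requires that losing orders execute, so the results do not describe races in which losers are protected by slippage limits.

## 2 Literature Review

Milionis, Moallemi, Roughgarden and Zhang (2022) define the LP loss as loss-versus-rebalancing. Milionis, Moallemi and Roughgarden (2023) compute it with fees and Poisson blocks, and show that it is the fee-free loss less the fees paid by arbitrageurs. Their formula is our benchmark, and we use the same accounting. Nezlobin and Tassy (2025) treat general block times in a linear pool. In these models arbitrage never overshoots, as is also the case when losing orders revert (Capponi and Jia 2021).

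The closest work is He, Yang and Zhou (2025). They solve the race in bids and sizes between two arbitrageurs on a constant-product pool, under several reversion rules. Without reversion they obtain a mixed symmetric equilibrium that is unique within a class of smooth strategies. Theorem 1 extends that case to any number of players and to general pools, without restricting strategies.

Capponi, Cartea and Drissi (2026) allow many traders with non-reverting orders. They assume linear impact and independent private valuations, and those valuations sort the bids. Their observation that only the expected volume ahead matters under linear impact also underlies our Proposition 3. To our knowledge, the bound over all equilibria, the Dickman law for volume and the long-run results are new.

Our arguments on ties and indifference follow the theory of all-pay auctions (Baye, Kovenock and de Vries 1996). We model free entry as a Poisson game (Myerson 1998). That random multiplicative feedback produces power tails is due to Kesten (1973), and we use the theorem of Goldie (1991). Lux and Sornette (2002) apply this mechanism to asset prices. Here the law of the multiplier is an equilibrium outcome.

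Batch execution offers a different way of returning arbitrage value to LPs (Canidio and Fritsch 2023). We keep sequential execution throughout.

## 3 Institutional Background

### 3.1 The Pool

Fix the CEX price and the pool's state at the top of a block. Let $H(x)$ be the profit of an order of size $x$ that executes first, valued at the CEX price and net of the LP fee. Fees are paid out and do not enter the reserves. An order of size $q$ that executes after volume $x$ therefore earns the gross profit $H(x+q)-H(x)$. If total volume is $S$, LPs lose $H(S)$.

**Assumption 1.** We have $H(0)=0$. The marginal profit $h=H'$ is continuously differentiable on $[0,\infty)$, with $-M\le h'<0$ for some $M$. Also $h(0)>0$, and $h(q^*)=0$ for some $q^*>0$.

A lone arbitrageur trades $q^*$ and earns $V=H(q^*)$. We use two examples, and $h$ is convex in both.

**Constant-product pool.** Let the reserves be $R_A,R_B$, with $K=R_AR_B$. Let $P$ be the CEX price and $X=\log(PR_A/R_B)$ the mispricing. With a fee $\gamma$ in log units, an opportunity exists when $y=|X|-\gamma>0$. Orders are exact-input: the size $x$ is the amount added to the reserve of the token paid in, as a fraction of that reserve at the top of the block. Then
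$$H(x)=A\Big(\frac{e^yx}{1+x}-x\Big),\qquad q^*=e^{y/2}-1,$$
where $A=e^\gamma R_B$ on the buy side and $A=PR_A$ on the sell side. Volume $S$ changes $y$ to $y'=y-2\log(1+S)$. Write $v(y)=\sinh^2(y/4)$. Direct substitution gives
$$V=4\sqrt{KP}\,e^{\pm\gamma/2}\,v(y),\qquad V-H(S)=4\sqrt{KP}\,e^{\pm\gamma/2}\,v(y'),\tag{2}$$
with the plus sign on the buy side.

**Linear pool.** Trading $Lx$ tokens moves the pool price by $x$, and the fee is $\gamma$ per token. Here $X$ is the CEX price minus the pool price, and again $y=|X|-\gamma$. Then
$$H(x)=L(yx-x^2/2),\qquad q^*=y,\qquad V=Ly^2/2 .$$
This is the quadratic approximation in which Zang, Wang and Zhang formulate their race.

### 3.2 The Race

There are $N\ge2$ arbitrageurs, who move simultaneously and may randomize independently. Each either stays out or sends one order $(b,q)$, with bid $b\ge0$ and size $q\in(0,q^*]$. Larger sizes are strictly dominated. Sending an order costs $b+g$. All orders execute, in decreasing order of bids, with ties broken uniformly at random.

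We write $N=\infty$ for **free entry**. A free-entry equilibrium is a measure $\nu$ on orders, with $\int q\,d\nu<\infty$, that has the following property. Against a Poisson process of orders with intensity $\nu$, no order has positive expected profit, and $\nu$-almost every order has zero expected profit.

We write $\Lambda=\mathbb E\,H(S)$ for the expected LP loss. If $g\ge V$, no order is sent under free entry.

## 4 Baseline Model: A Single Opportunity

### 4.1 Arbitrageur's Optimization Problem

We index an order by the expected number $t$ of rival orders ahead of it. For finite $N$, let the $N-1$ rivals draw independent indices $t_j$ uniformly from $[0,N-1]$. For $N=\infty$, let the $t_j$ form a unit-rate Poisson process on $[0,\infty)$.

Given a size schedule $q(\cdot)$, the volume ahead of index $t$ is $S_t=\sum_{t_j<t}q(t_j)$. The optimality condition for the size, and the resulting gross profit, are
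$$\mathbb E\,h\big(S_t+q(t)\big)=0,\qquad w(t)=\mathbb E\big[H(S_t+q(t))-H(S_t)\big].\tag{3}$$

**Theorem 1 (Equilibrium of the race).** *Let Assumption 1 hold, with $0\le g<V$ and $2\le N\le\infty$.*

1. *Equation (3) has a unique solution $q$ with values in $[0,q^*]$. Both $q$ and $w$ are continuous, positive and strictly decreasing, and $w(0)=V$. If $N=\infty$, then $w(\infty)=0$.*
2. *Let $\tau=\sup\{t\le N-1:w(t)>g\}$. In equilibrium, an arbitrageur with index $t<\tau$ sends size $q(t)$ with bid $b(t)=w(t)-w(\tau)$, and the others stay out. This is the only symmetric Nash equilibrium for finite $N$, and the only free-entry equilibrium for $N=\infty$.*
3. *The LP loss is $\Lambda=\frac{N}{N-1}\int_0^\tau w(t)\,dt$, where the prefactor is $1$ for $N=\infty$.*

The size at each index is the one that makes the expected marginal profit zero. The bid then removes the advantage of being early. See Appendix A.2 for the proof.

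### 4.2 LP's Loss

Races of this kind can have asymmetric equilibria. The next result covers all of them.

**Theorem 2 (LPs lose at least half).** *Let Assumption 1 hold, let $h$ be convex, and let $0\le g<V$. In every Nash equilibrium with finitely many arbitrageurs, and in the free-entry equilibrium,*
$$\Lambda\ge\frac{V-g}{2}.$$

To see why, go down the block and track what one more arbitrageur could earn at each position. This value starts at $V$ and ends at no more than $g$. Convexity implies that an optimally sized order reduces it by at most twice the order's own expected gross profit. Those profits add up to the LP loss. Appendix A.3 gives the proof.

### 4.3 Closed Forms and the Dickman Law

Let $D=\sum_je^{-t_j}$, where $(t_j)$ is a unit-rate Poisson process. Equivalently, $D$ is the sum of the points of a Poisson process with intensity $du/u$ on $(0,1)$. Its law is the Dickman distribution. Its $k$-th cumulant is $1/k$, and its density on $(0,1)$ is the constant $c=e^{-\gamma_E}$ (Arratia, Barbour and Tavaré 2003). Hence
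$$\mathbb ED=1,\quad \mathbb E(D-1)^2=\tfrac12,\quad \mathbb E(D-1)^3=\tfrac13,\quad \mathbb E(D-1)^4=\tfrac14+3\big(\tfrac12\big)^2=1.\tag{4}$$

**Proposition 3 (Linear pool).** *In the linear pool with $g<V$, the equilibrium of Theorem 1 has*
$$q(t)=ye^{-t},\qquad \tau=\min\Big\{N-1,\ \tfrac12\log\frac Vg\Big\},\qquad \Lambda=\frac{N}{N-1}\cdot\frac V2\,(1-e^{-2\tau}).$$
*Under free entry, $\Lambda=(V-g)/2$. The order sizes then form a Poisson process with intensity $dq/q$ on $(y_0,y)$, where $y_0=\sqrt{2g/L}$. If also $g=0$, then $S=yD$.*

Without gas, LPs lose about $86\%$ of $V$ to two arbitrageurs, $74\%$ to three and $56\%$ to ten. Under free entry, the expected number of orders is $\frac12\log(V/g)$.

**Proposition 4 (Constant-product pool).** *In the constant-product pool with free entry and $g<V$, put $\kappa=(1+2q^*)^{-3}$. Then*
$$\frac{V-g}{2}\le\Lambda\le\frac{V-g}{1+\kappa}.$$
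*If $g=0$, then $D\le S/q^*\le\sum_je^{-\kappa t_j}$. In particular, $S/q^*\to D$ in every $L^p$, $p<\infty$, as $y\to0$.*

Thus Theorem 2 is sharp for constant-product pools too. Both propositions are proved in Appendix A.4.

## 5 Extended Model: Repeated Races

**Dynamics.** Between blocks, the mispricing moves as $\sigma B_t$, where $B$ is a Brownian motion and $\sigma>0$. For the constant-product pool this means that the log CEX price has no drift. The intervals between blocks are positive, i.i.d. and independent of $B$.

At each block the free-entry equilibrium is played. If $X_n$ is the mispricing before block $n$ and $Z_n$ the mispricing after it, then
$$X_{n+1}=Z_n+\xi_{n+1},$$
where $\xi_{n+1}$ is the Brownian increment until the next block. No order has positive expected profit in any state. A patient arbitrageur who sends one order per block therefore cannot gain by planning ahead.

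### 5.1 The Tail of the Mispricing

**Theorem 5 (Inverse quartic law).** *Consider the linear pool under free entry, with any $\gamma\ge0$ and $g\ge0$. Suppose the block intervals have a finite second moment. Then $(X_n)$ has a unique stationary law, and under it*
$$\lim_{x\to\infty}x^4\,\mathbb P(|X|>x)\quad\text{exists and lies in }(0,\infty).$$

With one arbitrageur, the tail is exponential for Poisson blocks and of Gaussian order for evenly spaced blocks. With a race, a block occasionally overshoots by more than the gap it was correcting, and runs of such blocks create the power tail. The mispricing has finite variance and infinite kurtosis. See Appendix A.5.

### 5.2 LP's Long-Run Loss

From now on, blocks arrive at Poisson rate $\lambda$. Put $s=\sigma/\sqrt{2\lambda}$, so that $\xi$ has the Laplace density $e^{-|x|/s}/(2s)$. Let $\ell$ be $\lambda$ times the stationary expected LP loss per block. In the linear pool, the benchmark with one arbitrageur and no gas is
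$$\ell_0=\frac{L\sigma^2/2}{1+\gamma/s}$$
(Milionis, Moallemi and Roughgarden 2023; Nezlobin and Tassy 2025).

**Theorem 6 (Loss rate in the linear pool).** *Consider the linear pool with free entry and Poisson blocks.*

1. *For all $\gamma,g\ge0$,*
$$\frac{L\sigma^2}{2}\cdot\frac{s+y_0}{s+y_0+2\gamma}\ \le\ \ell\ \le\ \frac{L\sigma^2}{2}.$$
*In particular, $\ell=\ell_0$ when $\gamma=0$.*
2. *If $g=0$ and $\gamma>0$, then $\ell_0/2<\ell<\ell_0$. Moreover, $\ell/\ell_0=\alpha+O(s/\gamma)$, with $\alpha$ as in (1).*

Without a fee, the race halves the loss on each opportunity but doubles the mean squared gap, and the two effects cancel. A fee band can hold an overshoot without creating a new opportunity, so part of the saving is kept. See Appendix A.6.

For the constant-product pool we measure each loss as a fraction of $2\sqrt{KP}$, the value of the pool when it quotes the CEX price. For $s<2$, the benchmark of Milionis, Moallemi and Roughgarden (2023) is then
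$$\ell_0^{\rm cp}=\frac{\sigma^2}{8}\cdot\frac{\cosh(\gamma/2)}{(1+\gamma/s)(1-s^2/4)} .$$

**Theorem 7 (Loss rate in the constant-product pool).** *Consider the constant-product pool with free entry, Poisson blocks, $g=0$, and fixed $\gamma>0$ and $\sigma>0$. For $s<1$ the mispricing has a unique stationary law. The loss rate $\ell^{\rm cp}$ satisfies*
$$\lim_{\lambda\to\infty}\ \ell^{\rm cp}/\ell_0^{\rm cp}=\alpha .$$

The proof, in Appendix A.7, uses the exact nonlinear equilibrium of Theorem 1.

### 5.3 Implications for Liquidity Provision

Under the assumptions of Theorem 2, LPs lose in expectation on every opportunity with $V>g$. Some other order flow must therefore pay for liquidity. In the linear pool, Theorem 6 gives a floor on the revenue required, and the floor rises with volatility and does not fall with gas.

Zang, Wang and Zhang attribute the rising part of a hump-shaped liquidity curve to overrun. With their Gaussian spread $\Delta$, free entry gives an expected LP return of $-\frac12\mathbb E(L\Delta^2/2-g)^+$ per opportunity. For fixed $g$, both this return and its derivative in $L$ decrease as the variance of $\Delta$ grows. In this specification, equilibrium overrun does not make expected returns rise with volatility.

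Their model also allows arbitrageurs to misjudge the competition. We can say how large the error must be before LPs profit.

**Proposition 8 (Underestimated competition).** *In the linear pool with $g=0$, suppose that orders arrive with $\theta>0$ times the free-entry equilibrium intensity. Then*
$$\Lambda=\theta\big(\tfrac32-\theta\big)V,$$
*so LPs profit exactly when $\theta>3/2$. In that case, with Poisson blocks and any $\gamma\ge0$, the mispricing has no stationary law with finite variance.*

See Appendix A.8 for the proof.

## 6 Conclusion

When arbitrageurs understand the race, overrun is a partial refund. For pools with convex marginal profit, LPs still lose at least half of the arbitrage value net of gas. Under free entry with zero gas, a positive fee and fast Poisson blocks, they bear about $54.5\%$ of the loss that the standard model predicts. In the linear pool, the same orders that produce the refund give the mispricing an inverse quartic tail.

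The tail result is the most sensitive to our assumptions. We prove it only for linear impact, and it relies on the limit of one order per arbitrageur (Appendix A.9). Races with optional reversion, and long-run behavior with finitely many patient arbitrageurs, remain open. The logarithmic number of entrants and the log-uniform order sizes of Proposition 3 are predictions that could be tested on swap data.

## Appendix A. Remarks and Proofs

The letter $C$ denotes a finite constant that may change from line to line.

### A.1 Best Responses and Ties

For a random volume $S\ge0$ with finite mean, let
$$G_S(z)=\mathbb E[H(S+z)-H(S)]=\int_0^z\mathbb E\,h(S+x)\,dx .$$
This function is strictly concave, and $G_S'(q^*)\le0$. It has a unique maximizer $z_S\in[0,q^*]$, and $\mathbb E\,h(S+z_S)=0$ whenever $z_S>0$.

Increasing $S$ weakly decreases both $z_S$ and $\max G_S$. If $S$ increases with positive probability, then $G_S(z)$ strictly decreases for every $z>0$. In equilibrium, almost every order has size $z_S>0$, where $S$ is the volume ahead of its bid.

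In a Nash equilibrium, two players cannot both have an atom at the same bid. Otherwise an order at that bid would lose a tie with positive probability. Raising the bid by $\varepsilon$ would then increase its gross profit by at least a positive amount independent of $\varepsilon$. For the same reason, a free-entry equilibrium has no atoms in bids.

### A.2 Proof of Theorem 1

**The size schedule.** Fix a finite $T\le N-1$. For measurable $q:[0,T]\to[0,q^*]$, define $(\mathcal Tq)(t)=z_{S_t}$.

There is $m_T>0$, independent of $q$, such that $G''_{S_t}\le-m_T$ on $[0,q^*]$ for all $t\le T$. For finite $N$ this holds because $S_t\le(N-1)q^*$. For $N=\infty$ it holds because $\mathbb P(S_t=0)\ge e^{-T}$. Since $h$ is $M$-Lipschitz and the indices have unit intensity,
$$|\mathcal Tq(t)-\mathcal T\tilde q(t)|\le\frac M{m_T}\int_0^t|q-\tilde q|.\tag{5}$$
Picard iteration gives a unique fixed point $q$.

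The same estimate gives $|q(t)-q(t')|\le (M/m_T)\int_{t'}^tq$ for $t'<t$. Hence $q$ is Lipschitz and $q(t)\ge q^*e^{-Mt/m_T}>0$, so $q$ solves (3). Conversely, any solution of (3) is a fixed point of $\mathcal T$. The volume $S_t$ increases with positive probability over every interval, so $q$ and $w$ are strictly decreasing. The function $w$ is positive and continuous, with $w(0)=V$.

Let $N=\infty$. Telescoping and the Mecke formula give, for smooth $F$ of polynomial growth,
$$\mathbb EF(S_t)=F(0)+\int_0^t\mathbb E\big[F(S_r+q(r))-F(S_r)\big]\,dr.\tag{6}$$
Taking $F=H$ gives $\int_0^tw=\mathbb EH(S_t)\le V$, so $w(\infty)=0$. Also $\int_0^\infty q<\infty$. Otherwise $S_t\to\infty$ almost surely, and $\mathbb E\,h(S_t+q(t))$ would eventually be negative.

**Existence.** Suppose the rivals use the stated strategy. Every bid in $[0,b(0)]$ equals $b(t)$ for some $t\in[0,\tau]$ and faces the volume $S_t$. It earns at most
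$$w(t)-b(t)-g=w(\tau)-g,$$
with equality at size $q(t)$. Higher bids earn less. The payoff $w(\tau)-g$ is nonnegative, and it is zero if $\tau<N-1$ or $N=\infty$. The strategy is therefore an equilibrium.

The LP loss is the sum of all gross profits, and the arbitrageurs' indices have total intensity $N/(N-1)$. This gives part 3.

**Uniqueness.** Take any symmetric or free-entry equilibrium, with payoff $U$. Let $\tau'$ be the expected number of rival orders. It is positive because $V>g$.

Give each order the index $t$ equal to the expected number of higher rival bids. This is finite for almost every order. Under free entry the reason is that almost all bids are positive, an order with bid $b$ has size at least $b/h(0)$, and $\int q\,d\nu<\infty$.

Bids have no atoms, so rival indices have unit intensity on $[0,\tau')$, and the bid is almost everywhere a function $\tilde b(t)$ of the index. By A.1 the size is a function $\tilde q(t)$, with $\tilde q=\mathcal T\tilde q$ almost everywhere. Then (5) and Gronwall's inequality give $\tilde q=q$ almost everywhere. Indifference gives $\tilde b(t)=w(t)-g-U$.

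Bids are nonnegative, so $U\le w(\tau')-g$. A zero bid shows that $U\ge w(\tau')-g$. Therefore $U=w(\tau')-g\ge0$. If $\tau'<N-1$ or $N=\infty$, then $U=0$ and $w(\tau')=g$. In every case $\tau'=\tau$ and $\tilde b=b$ almost everywhere. ∎

### A.3 Proof of Theorem 2

**Step 1: a common index.** Let $N$ be finite and fix a Nash equilibrium. Let $\mu$ be the sum of the players' bid distributions, and let $\tau$ be its total mass. Give an order of player $i$ with bid $b$ the index
$$T_i=\mu((b,\infty))+U_i\,\mu(\{b\}),$$
where $U_i$ is an independent uniform variable on $[0,1]$. Set $T_i=\infty$ if she stays out. The $T_i$ are independent, and on $[0,\tau]$ they have densities $f_i$ with $\sum_if_i=1$.

By A.1, each atom of $\mu$ belongs to a single player. Orders therefore execute almost surely in increasing order of their indices.

Let $S_t$ be the volume with index at most $t$, and let $S^i_t$ be the same volume without player $i$. Put $\varphi_{i,t}(x)=\mathbb E\,h(S^i_t+x)$. By A.1, player $i$'s size is a function $q_i(T_i)$ of her index, and $\varphi_{i,t}(q_i(t))=0$. Telescoping and independence give
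$$\mathbb EF(S_t)=F(0)+\int_0^t\sum_if_i(r)\,\mathbb E\big[F(S_r^i+q_i(r))-F(S_r^i)\big]\,dr.\tag{7}$$
In particular,
$$\Lambda=\int_0^\tau\sum_if_i(r)a_i(r)\,dr,\qquad a_i(r)=\int_0^{q_i(r)}\varphi_{i,r}(x)\,dx .$$

**Step 2: the value of one more order.** Let $W(t)=\max G_{S_t}$ and $z(t)=z_{S_t}$. The function $z$ is nonincreasing. Also $z(t)\le q_i(t)$, because $S_t\ge S^i_t$. Applying (7) to $F(x)=H(x+z)-H(x)$ gives, for $t'<t$,
$$G_{S_{t'}}(z)-G_{S_t}(z)=\int_{t'}^t\sum_if_i(r)I_i(r,z)\,dr,$$
where
$$I_i(r,z)=\int_0^z\big[\varphi_{i,r}(x)-\varphi_{i,r}(x+q_i(r))\big]\,dx .$$
The function $I_i(r,\cdot)$ is increasing, with slope at most $Mq^*$.

The function $\varphi_{i,r}$ is convex and vanishes at $q_i=q_i(r)$. Hence $-\varphi_{i,r}(q_i+x)\le\varphi_{i,r}(q_i-x)$ for $0\le x\le q_i$. It follows that
$$I_i(r,z(r))\le I_i(r,q_i)\le2a_i(r).$$
Therefore
$$W(t')-W(t)\le G_{S_{t'}}(z(t'))-G_{S_t}(z(t'))\le2\int_{t'}^t\sum_if_ia_i\,dr+Mq^*(t-t')\big(z(t')-z(t)\big).$$
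Sum over a partition of $[0,\tau]$ with mesh $\delta$. The last terms total at most $M(q^*)^2\delta$. Letting $\delta\to0$ gives
$$V-W(\tau)\le2\Lambda .$$

**Step 3: the end of the block.** We show that $W(\tau)\le g$. If some player stays out with positive probability, her payoff is zero. With a zero bid she faces at most the total rival volume, so she could secure at least $W(\tau)-g$. Hence $W(\tau)\le g$.

Otherwise player 1 always enters. For almost every index $t$ that she uses,
$$\mathbb E\,h\big(S^1_\tau+q_1(t)\big)\le\varphi_{1,t}(q_1(t))=0 .$$
Averaging over her index gives $\mathbb E\,h(S_\tau)\le0$, so $W(\tau)=0$. This proves the theorem for finite $N$.

**Free entry.** Replace (7) by (6). Step 2 then applies on every bounded subinterval of $[0,\tau]$, with a single summand, $f=1$, $S^i_t=S_t$, $z=q$ and $W=w$. Since $w(\tau)=g$, the bound follows. ∎

### A.4 Proofs of Propositions 3 and 4

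**Linear pool.** Equation (3) reads $q(t)=y-\int_0^tq$. So $q(t)=ye^{-t}$ and $w(t)=Lq(t)^2/2=Ve^{-2t}$. Theorem 1 gives the formulas for $\tau$ and $\Lambda$. Under free entry, $q(\tau)=y_0$, and the map $t\mapsto ye^{-t}$ sends Lebesgue measure to $dq/q$. ∎

**Constant-product pool.** Here $|h'(x)|$ is proportional to $(1+x)^{-3}$. Hence
$$\kappa|h'(x)|\le|h'(x+u)|\le|h'(x)|\qquad(x\ge0,\ 0\le u\le2q^*).\tag{8}$$
Write $q=q(t)$ and $\varphi(x)=\mathbb E\,h(S_t+x)$, so that $\varphi(q)=0$. By (6), $G_{S_t}(z)$ is continuously differentiable in $(t,z)$. The envelope theorem gives
$$-w'(t)=w(t)-\int_0^q\varphi(q+x)\,dx .$$
By (8), $-\varphi(q+x)\ge\kappa\,\varphi(q-x)$ for $0\le x\le q$. Thus $-w'\ge(1+\kappa)w$. Integrating over $[0,\tau]$ gives $V-g\ge(1+\kappa)\Lambda$. The lower bound on $\Lambda$ is Theorem 2.

Differentiating (3) with the help of (6) gives
$$-q'(t)=\frac{\mathbb E\int_0^q|h'(S_t+q+u)|\,du}{\mathbb E|h'(S_t+q)|}\in[\kappa q,\ q].$$
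So $q^*e^{-t}\le q(t)\le q^*e^{-\kappa t}$, which gives the bounds on $S$. The sum $\sum_je^{-\kappa t_j}$ has all moments finite and decreases to $D$ as $\kappa\uparrow1$. Dominated convergence finishes the proof. ∎

### A.5 Proof of Theorem 5

Let $\mathcal P$ be the transition operator of $(X_n)$. We use two known results.

- **Drift criterion** (Meyn and Tweedie 2009, Theorem 15.0.1). Consider an irreducible aperiodic chain and a function $\mathcal V\ge1$ whose sublevel sets are small. If $\mathcal P\mathcal V\le\rho\mathcal V+C$ with $\rho<1$, then there is a unique stationary law, and $\mathcal V$ is integrable under it.
- **Implicit renewal theorem** (Goldie 1991, Theorem 2.3 and Lemma 9.4). Let $J>0$ satisfy $\mathbb EJ^k=1$ and $\mathbb EJ^k\log^+J<\infty$ for some $k>0$, with $\log J$ non-arithmetic. Let $R\ge0$ be independent of $J$. Let $R'$ have the same law as $R$, with $\mathbb E|R'^k-(JR)^k|<\infty$. Then $0<\mathbb E[J^k\log J]<\infty$, and
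$$x^k\,\mathbb P(R>x)\to\frac{\mathbb E[R'^k-(JR)^k]}{k\,\mathbb E[J^k\log J]} .$$

**The recursion.** Given $X_n=x$, put $y=(|x|-\gamma)^+$. By Proposition 3 we can write $S=yD-E$. Here $D$ is a Dickman variable independent of $X_n$, and $E$ is the sum of the Poisson sizes below $y_0$. The $k$-th cumulant of $E$ lies in $[0,y_0^k/k]$. Therefore
$$X_{n+1}=(1-D)x+\zeta,\qquad \zeta=\operatorname{sgn}(x)\big(D\min\{|x|,\gamma\}+E\big)+\xi_{n+1},\tag{9}$$
and $\mathbb E[\zeta^4\mid X_n=x]\le C$ uniformly in $x$.

**Stationarity.** By (4) and the strict monotonicity of $L^p$ norms, $\mathbb E|1-D|^3<1$. Minkowski's inequality then gives
$$\mathcal P|x|^3\le\rho|x|^3+C\qquad\text{for some }\rho<1.\tag{10}$$
The density of $\xi$ is bounded below on compact sets. The post-block mispricing is tight, uniformly over bounded $x$. Hence the chain is irreducible and aperiodic, and compact sets are small. There is a unique stationary law. It has a positive density, and $\mathbb E|X|^3<\infty$.

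**The limit exists.** By (9) and Hölder's inequality,
$$\mathbb E\big[\,|X_{n+1}^4-(1-D)^4x^4|\ \big|\ X_n=x\big]\le C(1+|x|^3).\tag{11}$$
Apply the implicit renewal theorem with $J=|1-D|$, $k=4$, $R=|X_n|$ and $R'=|X_{n+1}|$. The limit exists and is a positive multiple of
$$\Xi=\mathbb E\big[(\mathcal Px^4-x^4)(X)\big].$$

**The limit is positive.** Let $f(x)=x^4-a|x|^3$. By (10) and (11), for a large enough $a$ there is $x_0\ge a$ such that $\mathcal Pf\ge f$ on $\{|x|\ge x_0\}$. Put $F=(f-f(x_0))^+$.

For $|x|\ge x_0$ we have $\mathcal PF\ge\mathcal Pf-f(x_0)\ge F$. For $|x|<x_0$ we have $\mathcal PF>0=F$. Therefore $\mathbb E[(\mathcal PF-F)(X)]>0$.

The difference $F-x^4$ is $O(1+|x|^3)$ and hence integrable. By stationarity it contributes zero to this expectation. So $\Xi=\mathbb E[(\mathcal PF-F)(X)]>0$. ∎

### A.6 Proof of Theorem 6

All expectations are stationary. Write $Y=(|X|-\gamma)^+$ and $\tilde Y=(|Z|-\gamma)^+$ for the excess mispricing before and after a block.

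**Step 1: an exact identity.** Put $\hat Y=(Y-y_0)^+$ and $r=\mathbb E\hat Y^2/\mathbb E\hat Y$. By Proposition 3, $\mathbb E[S\mid X]=\hat Y$, and the conditional expected loss is $L(\hat Y^2+2y_0\hat Y)/4$. Hence
$$\ell=\tfrac14\lambda L\,(r+2y_0)\,\mathbb E\hat Y .$$
Also $X^2-Z^2=2\gamma S+2H(S)/L$, while stationarity gives $\mathbb E[X^2-Z^2]=2s^2$. Thus $\ell+\lambda L\gamma\,\mathbb E\hat Y=L\sigma^2/2$. Eliminating $\mathbb E\hat Y$ gives
$$\ell=\frac{L\sigma^2/2}{1+4\gamma/(r+2y_0)}.\tag{12}$$

**Step 2: $r\ge2s$.** We claim that $\mathbb E[(u+\xi)_+^2]\ge2s\,\mathbb E[(u+\xi)_+]$ for every real $u$. By scaling, take $s=1$. For $u\le0$ the two sides are equal. For $u>0$ their difference is $u^2-2u+2-2e^{-u}\ge0$.

Apply the claim to $u=\pm Z-\gamma-y_0$ and add. This gives $r\ge2s$. With (12), it proves part 1, and it proves $\ell>\ell_0/2$ in part 2.

**Step 3: a balance equation.** The Laplace density $p$ satisfies $p-s^2p''=\delta_0$. So $F(z)=\mathbb E[F(z+\xi)-s^2F''(z+\xi)]$. Take $F(x)=f((|x|-\gamma)^+)$, where $f\in C^2$, $f(0)=f'(0)=0$, and $|f|+|f''|=O(1+y^3)$. Stationarity gives
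$$\mathbb Ef(Y)-\mathbb Ef(\tilde Y)=s^2\,\mathbb E[f''(Y);\,Y>0].\tag{13}$$
From now on $g=0$, so that
$$\tilde Y=Y(1-D)^++\big(Y(D-1)-2\gamma\big)^+,$$
and at most one of the two terms is nonzero.

**Step 4: $r<4s$.** By (4) and the constant density of $D$ on $(0,1)$,
$$\mathbb E|1-D|^3=\tfrac13+2\,\mathbb E(1-D)_+^3=\tfrac13+\tfrac c2 .$$
Take $f(y)=y^3$ in (13) and use $\tilde Y\le Y|1-D|$. This gives
$$\mathbb EY^3\le\frac{36}{4-3c}\,s^2\,\mathbb EY<16\,s^2\,\mathbb EY,\tag{14}$$
since $c<7/12$. By Cauchy–Schwarz, $r^2\le\mathbb EY^3/\mathbb EY<16s^2$. Now (12) gives $\ell<\ell_0$.

**Step 5: a test function.** Define
$$\mathcal Af(y)=f(y)-f''(y)-c\int_0^1f(yt)\,dt .$$
Then
$$\mathcal A1=1-c,\qquad \mathcal Ay=(1-\tfrac c2)y,\qquad \mathcal Ay^2=(1-\tfrac c3)y^2-2 .$$
Let $\varpi$ be the probability measure on $(0,1)$ with density proportional to $t^{-c}(1-t^2)^{c/2-1}$. Put $u(y)=\int e^{-ty}\,\varpi(dt)$.

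The function $k(t)=t^{-c}(1-t^2)^{c/2}$ satisfies $k'=-ck/(t(1-t^2))$. Integration by parts has no boundary terms here and gives
$$\int_0^1ye^{-ty}k(t)\,dt=c\int_0^1\frac{1-e^{-ty}}{t}\,\frac{k(t)}{1-t^2}\,dt .$$
This says that $y(u-u'')=c\int_0^yu$, that is, $\mathcal Au=0$. Two Beta integrals give the mean of $\varpi$:
$$m=-u'(0)=\frac{\sqrt\pi\,\Gamma(1-c/2)}{\Gamma((1-c)/2)} .$$
Define
$$\psi(y)=y^2-\frac{2}{1-c}\big(u(y)-1+my\big).$$
Then $\psi(0)=\psi'(0)=0$, $\psi''$ is bounded, and
$$\mathcal A\psi=(1-\tfrac c3)(y^2-4\alpha y),\qquad\text{since}\qquad\frac{2m(1-c/2)}{(1-c)(1-c/3)}=4\alpha .$$
The last equality follows from $\Gamma(x+1)=x\Gamma(x)$.

Put $\psi_s(y)=s^2\psi(y/s)$. Uniformly in $s$, we have $|\psi_s'(y)|\le Cy$ and $|\psi_s(y)|\le Cy^2$. The density of $D$ gives
$$\mathbb E\,\psi_s\big(y(1-D)^+\big)=c\int_0^1\psi_s(yt)\,dt .$$
So (13) with $f=\psi_s$ becomes
$$(1-\tfrac c3)\big(\mathbb EY^2-4\alpha s\,\mathbb EY\big)=\mathbb E\big[\psi_s(\tilde Y)-\psi_s(Y(1-D)^+)\big].\tag{15}$$

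**Step 6: the limit.** The right side of (15) equals $\mathbb E\,\psi_s\big((Y(D-1)-2\gamma)^+\big)$. Its absolute value is at most $C\,\mathbb EY^3/\gamma$, which by (14) is at most $Cs^2\,\mathbb EY/\gamma$. Hence $r=4\alpha s+O(s^2/\gamma)$. By (12),
$$\frac{\ell}{\ell_0}=\frac rs\cdot\frac{s+\gamma}{r+4\gamma}=\alpha+O(s/\gamma).\qquad∎$$

### A.7 Proof of Theorem 7

Define $Y$ and $\tilde Y$ as in A.6. Constants may depend on $\gamma$ but not on $s$. Given $Y=y>0$, recall that $y'=y-2\log(1+S)$. Then
$$\tilde Y=(y')^++(-y'-2\gamma)^+\le|y'| .$$
We use three facts about one block.

- **(a)** $\mathbb E\,v(y')\le v(y)/2$. This is Theorem 2 combined with (2).
- **(b)** $y'/y\to1-D$ in every $L^p$, $p<\infty$, as $y\to0$. This follows from Proposition 4.
- **(c)** For $y\le1$, we have $\mathbb E[v(y');|y'|>1]\le Cy^4$. Indeed, $|y'|>1$ forces $S>e^{1/2}-1$ and $v(y')\le1+S$, and $\mathbb ES^4\le Cy^4$ by Proposition 4.

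We also use $v(y)\ge y^2/16$, and $v(y)\sim y^2/16$ as $y\to0$.

**Step 1: stationarity.** We have $e^{|y'|/2}\le2+4v(y')$ and $4v(y)\le e^{y/2}$. With (a), this gives
$$\mathcal Pe^{y/2}\le\frac{2+e^{y/2}/2}{1-s/2}.$$
For $s<1$ this is a geometric drift condition, and compact sets are small as in A.5. There is a unique stationary law, and $\mathbb Ee^{Y/2}<\infty$. The law is symmetric, because the equilibrium sizes depend only on $y$.

Equations (13) and (15) used only the Laplace noise and stationarity, so they remain valid. Now (13) also holds when $|f|+|f''|=O(e^{y/2})$. If $f$ has a concave kink, it holds with $\le$ in place of equality, where $f''$ is the classical second derivative.

**Step 2: large gaps are negligible.** For $\varepsilon\in(0,1)$, put $a=\varepsilon^3/v(\varepsilon)\le16$. Define $f(y)=y^3$ for $y\le\varepsilon$, and $f(y)=a\,v(y)$ for $y>\varepsilon$.

The ratio $y^3/v(y)$ is increasing on $(0,1]$. Hence $f\le av$ everywhere, $f\le y^3$ on $[0,1]$, and the kink at $\varepsilon$ is concave.

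For $y>\varepsilon$, fact (a) gives $\mathbb Ef(|y'|)\le f(y)/2$. For $y\le\varepsilon$, facts (b) and (c) give
$$\mathbb Ef(|y'|)\le\mathbb E|y'|^3+Cy^4\le\tfrac34y^3$$
once $\varepsilon$ is small enough, because $\mathbb E|1-D|^3=\frac13+\frac c2<\frac34$. Fix such an $\varepsilon$.

Away from the kink, $f''\le6y+Cf$. So (13) gives
$$\tfrac14\,\mathbb Ef(Y)\le6s^2\,\mathbb EY+Cs^2\,\mathbb Ef(Y).$$
For small $s$, it follows that $\mathbb Ef(Y)\le Cs^2\,\mathbb EY$. Consequently, for every fixed $\delta\in(0,\varepsilon]$,
$$\mathbb E[Y^3;Y\le\delta]+\mathbb E[v(Y);Y>\delta]\le C_\delta\,s^2\,\mathbb EY.\tag{16}$$

**Step 3: the moment ratio.** We bound the right side of (15) conditionally on $Y=y$. For $y\le\delta$, the bound $|\psi_s'(x)|\le Cx$ and fact (b) give
$$\mathbb E\big|\psi_s((y')^+)-\psi_s(y(1-D)^+)\big|\le\eta(\delta)\,y^2,$$
where $\eta(\delta)\to0$ as $\delta\to0$, uniformly in $s$. The term $\psi_s((-y'-2\gamma)^+)$ contributes at most $C\,\mathbb E|y'|^3\le Cy^3$.

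For $y>\delta$, fact (a) bounds the whole contribution by $Cv(y)$. With (16), we obtain
$$\big|\mathbb EY^2-4\alpha s\,\mathbb EY\big|\le C\eta(\delta)\,\mathbb EY^2+C_\delta s^2\,\mathbb EY .$$
Let $s\to0$ and then $\delta\to0$. Using (16) once more for the second relation, we get
$$\mathbb EY^2\sim4\alpha s\,\mathbb EY,\qquad \mathbb E\,v(Y)\sim\tfrac1{16}\,\mathbb EY^2.\tag{17}$$

**Step 4: the first moment.** Set $Y'=y'$ when $Y=y>0$, and $Y'=0$ when $Y=0$. Stationarity gives
$$2s^2=\mathbb E[X^2-Z^2]=2\gamma\,\mathbb E[Y-Y']+\mathbb E[Y^2-Y'^2].$$
The last term is $O(s\,\mathbb EY)$, by (a) and (17).

Since $\mathbb E(1-D)=0$, fact (b) gives $\mathbb E[Y'\mid Y=y]=o(y)$ as $y\to0$. For $y>\delta$, fact (a) gives $\mathbb E[|Y'|\mid Y=y]\le C_\delta v(y)$. With (16), it follows that $\mathbb EY'=o(\mathbb EY)$. Therefore $\mathbb EY\sim s^2/\gamma$.

**Step 5: the loss.** By (2), the conditional expected loss as a fraction of $2\sqrt{KP}$ is $2e^{\pm\gamma/2}v(y)\chi(y)$, where $\chi=\Lambda/V$. Proposition 4 shows that $\chi\in[\frac12,1]$, and that $\chi(y)\to\frac12$ as $y\to0$. By symmetry, (16) and (17),
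$$\ell^{\rm cp}\sim\lambda\cosh(\gamma/2)\,\frac{\mathbb EY^2}{16}\sim\alpha\cosh(\gamma/2)\,\frac{\sigma^2s}{8\gamma}\sim\alpha\,\ell_0^{\rm cp}.\qquad∎$$

### A.8 Proof of Proposition 8

Total volume is $yD_\theta$, where $D_\theta$ has $k$-th cumulant $\theta/k$. So
$$\mathbb E(1-D_\theta)^2=1-\theta\big(\tfrac32-\theta\big).$$
Since $H(S)=V\big(1-(1-D_\theta)^2\big)$, the formula for $\Lambda$ follows.

Now let $\theta>3/2$, so that $\mathbb E(1-D_\theta)^2>1$. Recursion (9) holds with $D_\theta$ in place of $D$. Hence there is $x_0>0$ such that $\mathcal Px^2\ge x^2$ for $|x|\ge x_0$.

The function $F=(x^2-x_0^2)^+$ then satisfies $\mathcal PF\ge F$ everywhere, with strict inequality on $(-x_0,x_0)$. Any stationary law has a positive density. If it had finite variance, we would get $\mathbb E\,\mathcal PF(X)>\mathbb EF(X)$, contradicting stationarity. ∎

### A.9 Remark: Several Orders from One Arbitrageur

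Consider the free-entry equilibrium of the linear pool. Let a deviator send finitely many orders with signed sizes $q_k$, where a negative size trades against the direction of the opportunity. Let $z_k\in[y_0,y]$ be $y$ minus the expected rival volume ahead of order $k$. That order costs at least $Lz_k^2/2$ in bid and gas. The deviator's expected payoff is therefore at most
$$L\Big[\sum_kq_kz_k-2\gamma\sum_kq_k^--\tfrac12\Big(\sum_kq_k\Big)^2-\tfrac12\sum_kz_k^2\Big].$$
Put $z=\max_kz_k$. If all $q_k\ge0$, or if $y\le2\gamma$, this is at most $-\frac L2\big(\sum_kq_k-z\big)^2\le0$.

The equilibrium thus survives order splitting at every gap. It survives orders in both directions when $y\le2\gamma$, which is the typical case with a positive fee, zero gas and fast blocks.

When $y-y_0>2\gamma$, a large enough sandwich around the whole block would be profitable. The one-order rule excludes such a sandwich, so it is a substantive assumption for the large gaps described by Theorem 5.
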